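# The Oracle Complexity of Derandomizing Multi-Distribution Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In agnostic multi-distribution learning, one predictor must come within $\varepsilon$ of the best worst-case error that a hypothesis class attains on $k$ distributions. A randomized predictor with this guarantee can be found with $O(\ln(k)/\varepsilon^2)$ calls to an empirical risk minimization (ERM) oracle. Larsen, Montasser and Zhivotovskiy proved that finding a deterministic one is NP-hard, and left open whether few ERM calls suffice when the cost of aggregating the answers is ignored. We show that they do, with polynomial sample complexity, and that the right number of calls is $\tilde\Theta(k/\varepsilon^2)$. The lower bound is unconditional and holds for exact ERM. The algorithm makes no assumption on the distributions and runs in polynomial time given an NP oracle. Consequently, deterministic multi-distribution learning reduces to ERM in polynomial time if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$. The same ERM calls suffice for every Lipschitz function of the $k$ errors, convex or not.

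## 1 Introduction

Let $\mathcal P=\{\mathcal D_1,\dots,\mathcal D_k\}$ be unknown distributions over $\mathcal X\times\{-1,1\}$ that can be sampled on demand, and let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ have VC dimension at most $d$. Write $\mathrm{er}_i(f)=\Pr_{(x,y)\sim\mathcal D_i}[f(x)\ne y]$. Multi-distribution learning [BHPQ17, HJZ22] asks for a classifier $f:\mathcal X\to\{-1,1\}$, not necessarily in $\mathcal H$, such that with probability $1-\delta$
$$\max_i \mathrm{er}_i(f)\le \mathrm{OPT}+\varepsilon,\qquad \mathrm{OPT}=\inf_{h\in\mathcal H}\max_i\mathrm{er}_i(h).\tag{1}$$
The domain is a Borel subset of a Euclidean space, possibly finite, and we make the usual measurability assumptions. The notation $\tilde O,\tilde\Theta$ hides powers of $\ln(dk/(\varepsilon\delta))$.

We study learners whose only access to $\mathcal H$ is an *ERM oracle*, which minimizes the error on a weighted labeled sample. Equivalently, it maps each finitely supported $q:\mathcal X\to\mathbb R$ to some $h\in\mathcal H$ maximizing $q\cdot h=\sum_x q(x)h(x)$. Returned hypotheses may be evaluated anywhere. Unless we say otherwise, the final classifier has no access to the oracle.

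If the predictor may be randomized, with errors measured in expectation, then $\tilde O((d+k)/\varepsilon^2)$ samples and $O(\ln(k/\delta)/\varepsilon^2)$ ERM calls suffice [ZZCDL24]; see also [Pen24]. For deterministic classifiers, each known method gives something up.

- Minimizing the largest empirical error over $\mathcal H$ achieves (1) with $O(k(d+\ln(k/\delta))/\varepsilon^2)$ samples. This requires a min-max search over $\mathcal H$, which ERM does not provide.
- A majority vote of ERM answers guarantees only about $2\,\mathrm{OPT}+\varepsilon$ [NZ18].
- Larsen, Montasser and Zhivotovskiy [LMZ24] round a randomized predictor at an additive cost of $\varepsilon$, provided all distributions share the conditional law of the label.

Without that proviso, [LMZ24] show by a reduction from discrepancy minimization that achieving (1) is NP-hard, even when ERM is easy. They point out that this leaves room for a learner that uses few samples and few ERM calls and then aggregates the answers inefficiently, and they ask whether one exists. This paper determines how many ERM calls such a learner needs.

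### Our contributions

We first show that determinism has a price in oracle calls that no amount of computation removes.

**Theorem 1.** *Let $\varepsilon\le1/10$. Suppose a learner draws at most $n\ge 1$ samples and makes at most $Q$ ERM calls. Suppose that for every finite domain, every class of VC dimension at most $d$, every ERM oracle for it and every $k$ distributions, it outputs a deterministic classifier satisfying (1) with probability at least $2/3$. Put $\Lambda=\ln(nk/\varepsilon)$. For an absolute constant $C$:*

*(a) if $d\ge3$, then $Q\ge(k-2)/6$;*

*(b) if $d\ge C\Lambda^4$ and $k\ge C\Lambda^3$, then $Q\ge k/(C\varepsilon^2\Lambda^7)$.*

The dependence on $k$ is thus exponentially worse than for randomized predictors. Our main result is a matching algorithm, which handles far more than the worst-case error. Write $\mathrm{er}(f)=(\mathrm{er}_1(f),\dots,\mathrm{er}_k(f))$.

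**Theorem 2.** *For every $\mathcal H$ and $\mathcal P$, Algorithm 1 makes $O(k\ln^2(2k)/\varepsilon^2)$ ERM calls and draws $\tilde O(k(d+k)/\varepsilon^4)$ samples. With probability $1-\delta$, simultaneously for all $\Phi:[0,1]^k\to\mathbb R$ that are $1$-Lipschitz in $\ell_\infty$, the deterministic classifier $f$ that it returns for $\Phi$ satisfies*
$$\Phi(\mathrm{er}(f))\le\inf_{h\in\mathcal H}\Phi(\mathrm{er}(h))+\varepsilon .$$
*The calls and the samples do not depend on $\Phi$.*

Taking $\Phi=\max$ gives (1). So the oracle complexity of learners with polynomial sample size is $\tilde\Theta(k/\varepsilon^2)$, once $d$ and $k$ exceed polylogarithmic thresholds. Nonconvex choices of $\Phi$ include the median error and the largest error after discarding a given number of outlying distributions.

The remaining computation in Algorithm 1 consists of explicit NP optimization problems that do not involve $\mathcal H$. This yields a converse to the hardness theorem of [LMZ24], proved in Appendix A.

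**Corollary 3.** *There is a learner that achieves (1) for every class from an ERM oracle, with polynomial training and evaluation time, if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$.*

Finally, if the classifier may call the oracle, the term of the sample complexity that grows linearly with $d$ drops to that of the min-max search.

**Theorem 4.** *The guarantee of Theorem 2 can be achieved with $O(dk/\varepsilon^2)+\tilde O(k^2/\varepsilon^5)$ samples and polynomially many ERM calls in training, by a deterministic classifier that makes $O(k\ln^2(2k)/\varepsilon^2)$ ERM calls per prediction.*

**Discussion of implications.** These results answer the question of [LMZ24] when sample efficiency means polynomial sample size. They do not give the randomized rate $\tilde O((d+k)/\varepsilon^2)$.

The algorithms of [NZ18, ZZCDL24] use ERM to find best responses to mixtures of the $\mathcal D_i$. No aggregation of such responses can achieve (1), as the following example shows. Let $\mathcal D_1$ put mass $2/5$ on each of $(a,1),(c,1)$, and let $\mathcal D_2$ do the same on $(b,1),(c,-1)$. Both spread the remaining $1/5$ over a huge set with a random labeling $z$. Let $\mathcal H=\{h_+,h_-,h^*\}$. The hypotheses $h_\pm$ equal $1$ except that $h_\pm(c)=\pm1$. The hypothesis $h^*$ follows $z$ and labels $(a,b,c)$ by $(-1,1,1)$. It has error $2/5$ on both distributions, while on any mixture one of $h_\pm$ has error at most about $3/10$. So $h^*$ is never a best response. Yet a deterministic classifier errs on $c$ under one of the distributions, and without $z$ its worst-case error is at least about $1/2$.

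We instead use ERM to test *models* of the distributions. Fitting a model against a class of tests goes back to [TTV09, HKRR18]. Testing it also against its own optimal decisions is the idea of decision calibration [ZKSME21] and loss outcome indistinguishability [GHKRW23]. Hu et al. [HLRY23] apply such predictors to constrained objectives over known subpopulations. Our rounding uses the partition of Noarov and Roth [NR26], who derandomize multicalibration and omniprediction. Okoroafor [Oko26a, Oko26b] obtains deterministic multicalibrated and multi-group predictors from an ERM oracle. These last three works concern a single conditional label law, so the conflicts behind the hardness result of [LMZ24] do not arise there.

## 2 Oracle cost of derandomization

Both parts of Theorem 1 use a random instance, on which a valid learner must succeed with probability at least $2/3$. We draw the learner's coins, and $n$ samples from each distribution, in advance. This lets us compare runs that use different oracles on the same data.

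We describe distributions through *tests*. A test is a linear function $\tau(f)=\sum_xa(x)f(x)$ with $\sum_x|a(x)|\le2$. Its distribution returns $(x,\operatorname{sign}a(x))$ with probability $|a(x)|/2$, and otherwise returns a fixed point with a uniformly random label. The error of $f$ is then $1/2-\tau(f)/4$. Hence, if some $h\in\mathcal H$ scores at least $-\eta$ on all tests, a successful classifier scores at least $-\eta-4\varepsilon$ on all tests.

There will be $m$ *tasks*. Task $j$ is a labeling $z_j$ of a set of $N$ points, and $\langle f,g\rangle$ denotes the average of $fg$ over that set. For additional points $s_0,\dots,s_m$ and a parameter $\rho\le1$, we use the tests
$$-f(s_0),\qquad f(s_m),\qquad \langle f,z_j\rangle-\tfrac\rho2\big(f(s_j)-f(s_{j-1})\big)\quad(j\in[m]).\tag{2}$$
If the first two are positive, then $f(s_{j-1})=-1$ and $f(s_j)=1$ for some $j$. We say that $f$ *selects* $j$; its test then reads $\langle f,z_j\rangle-\rho$. A randomized predictor could spread this step over all tasks, but a deterministic one cannot.

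On $s_0,\dots,s_m$ our classes allow the $m$ labelings with a single step from $-1$ to $1$, combined freely with the rest of the hypothesis. The oracle optimizes this part separately, with a fixed rule for ties.

*Proof of Theorem 1(a).* Let $m=k-2\ge1$ and $\rho=1$. Give the tasks disjoint sets of $N$ points, and let $N\to\infty$. Each point of task $j$ independently joins a set $A_j$ with probability $1/4$, joins a set $B_j$ with probability $1/4$, and otherwise joins neither. Let $z_j=-1$ exactly on $A_j\cup B_j$.

Choose $J\in[m]$ uniformly. On the task points, a hypothesis equals $-1$ exactly on a union of at most two of the sets $A_1,\dots,A_m,B_J$. The VC dimension is at most $3$. The hypothesis that uses $A_J\cup B_J$ and selects $J$ scores $-o(1)$ on all tests, with probability $1-o(1)$. On query $q$, the oracle takes up to two sets $S$ with the largest positive gains $-2\sum_{x\in S}q(x)$, breaking ties first by task index.

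Compare the true run with the run in which $B_J$ is deleted and the run in which $A_J$ is deleted. The run without $B_J$ is independent of $J$, so it receives a set of task $J$ with probability at most $2Q/m$. By symmetry, the same holds for the run without $A_J$. If neither receives such a set, then induction on the queries shows that all three runs coincide.

The output $f$ of the run without $B_J$ is determined by the coins, the samples and the sets $A_j$. Given these, the unsampled labels of task $j$ outside $A_j$ are independent with mean $1/3$. With probability $1-o(1)$, every $j$ therefore has
$$\langle f,z_j\rangle\le\tfrac14+\tfrac34\cdot\tfrac13+o(1)=\tfrac12+o(1).$$
Success requires $\langle f,z_j\rangle\ge1-4\varepsilon-o(1)\ge0.6-o(1)$ for a selected $j$. Thus $2/3\le4Q/m+o(1)$. ∎

For part (b), the hidden hypothesis has only $O(\varepsilon)$ correlation with its task. Each task can then have nearly $1/\varepsilon^2$ *decoys* that look better to the oracle. Weakly correlated random hypotheses play a similar role in lower bounds for boosting [Fre95, KL24]. Here we must also stop the learner from simply using a decoy. Further tests force its classifier to be close to a halfspace, so it must earn its correlation on a small set, where weak information is useless. The halfspace near the hidden hypothesis is secret, which prevents the learner from steering the oracle towards it.

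**Parameters.** Let $N$ be the least power of two with $N\ge(nk/\varepsilon)^{10}$, and let $t=\lceil\ln N\rceil=\Theta(\Lambda)$. For large integer constants $C_1,C_2$, set $D_0=C_1t$ and $D=2(D_0+46t)$. Let $\ell$ be the least odd integer with $\ell\ge6D^2t$, and set
$$m=k-2\ell-2,\qquad\rho=20\varepsilon,\qquad\lambda=8\rho,\qquad L=\big\lfloor 1/(C_2\varepsilon^2\ell^2t)\big\rfloor .$$
The assumption on $k$ gives $m\ge k/2$. If $L=0$, then $\varepsilon^2\Lambda^7=\Omega(1)$ and (b) follows from (a). So assume $L\ge1$, which implies $\rho\le1/100$. Call an event *likely* if it fails with probability $O(N^{-1/2})$.

**Distributions.** For $\sigma,x\in\{-1,1\}^\ell$, let $g_\sigma(x)=\operatorname{sign}(\sigma\cdot x)$ and $\chi_a(x)=x_a$. Let $\gamma=\mathbb E[x_1\operatorname{sign}(x_1+\dots+x_\ell)]\in[0,1]$ for uniform $x$. Fix a set $U\subseteq\{-1,1\}^\ell$ of $N$ points such that, with averages taken over $U$,
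$$|x\cdot x'|\le\ell/D\ \text{ for distinct }x,x'\in U,\qquad|\langle g_\sigma,\chi_a\rangle-\gamma\sigma_a|\le\varepsilon/2\ \text{ for all }\sigma,a.\tag{3}$$
By Hoeffding's inequality and a union bound, $N$ random points are likely to satisfy (3).

The tasks $z_1,\dots,z_m$ are independent uniform labelings of $U$. We add points $v_1,\dots,v_\ell$ and supplement (2) with the $2\ell$ tests
$$\pm\big(\langle f,\chi_a\rangle-(1-\rho)\gamma f(v_a)\big)\qquad(a\in[\ell]).\tag{4}$$
This makes $k$ distributions in total.

**The class.** Let $\mathcal B$ be the following list of functions on $U$:

- decoys $u_{j,l}$ for $j\in[m]$ and $l\in[L]$, whose values, given the tasks, are independent signs with $\mathbb E\,u_{j,l}(x)=\lambda z_j(x)$;
- all threshold functions of sums $g_{\sigma^1}+\dots+g_{\sigma^{64t}}$;
- all functions obtained by cutting $U$, in a fixed order, into at most $512t$ intervals and copying on each interval a row of an $N\times N$ Hadamard matrix or its negation.

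Let $\mathcal H_0$ consist of the functions obtained from a member of $\mathcal B$ by flipping at most $D$ values.

Independently of everything so far, choose uniform $J\in[m]$ and $\sigma^*\in\{-1,1\}^\ell$, and a set $E\subseteq U$ containing each point independently with probability $\rho$. The hidden hypothesis $h^*$ equals $z_J$ on $E$ and $g_{\sigma^*}$ elsewhere. The class $\mathcal H$ combines any member of $\mathcal H_0\cup\{h^*\}$ with any single-step labeling of the $s_j$ and any labeling of the $v_a$. Its VC dimension is at most $\log_2|\mathcal H|=O(t\ell+t^2)=O(\Lambda^4)$.

The oracle treats the points outside $U$ separately, so we regard queries as vectors in $\mathbb R^U$. Name each member of $\mathcal H_0$ by a position in $\mathcal B$ and a set of flips. Order the names in a fixed way and put $h^*$ last. The oracle returns the first maximizer.

Write $M(q)=\max_{g\in\mathcal B}q\cdot g\ge0$. We need three estimates.

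**Lemma 5.** *Fix the decoys and any $q\in\mathbb R^U$, and let $\sigma$ be uniform.*

*(i) For every $I\subseteq U$ with $D_0\le|I|\le D$ and every $\xi\in\{-1,1\}^I$, with probability at least $1-N^{-2}$ we have $\sum_{x\in I}\xi(x)g_\sigma(x)\le|I|/4$.*

*(ii) With probability at least $1-1/N$, we have $q\cdot g_\sigma\le\frac34M(q)+D_0\|q\|_\infty$.*

*(iii) $2\sqrt t\,\|q\|_2\le\frac18M(q)+46t\|q\|_\infty$.*

We prove the lemma after deducing the theorem.

*Proof of Theorem 1(b).* Since $Lm=\Omega(k/(\varepsilon^2\Lambda^7))$, it suffices to rule out $Q\le Lm/2$. The *null run* is the run with $h^*$ deleted from the class. It is independent of $(J,\sigma^*,E)$. We show that it is likely to fail, and that it often equals the true run.

*The null run fails.* Extend $h^*$ by selecting $J$ and setting $h^*(v_a)=\sigma_a^*$. Given $J$ and $\sigma^*$, the quantities $\langle h^*,z_j\rangle$ and $\langle h^*,\chi_a\rangle$ are averages of independent signs. Their means are $\rho\mathbf 1\{j=J\}$ and $(1-\rho)\langle g_{\sigma^*},\chi_a\rangle$. By (3) and Hoeffding's inequality, $h^*$ is likely to score at least $-\varepsilon$ on every test. A successful $f$ then scores at least $-5\varepsilon$ on every test. In particular, it selects some $j$ with $\langle f,z_j\rangle\ge15\varepsilon$.

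For any $f$, put $\sigma_a=f(v_a)$, and let $\zeta$ be the fraction of $U$ on which $f\ne g_\sigma$. Since $|\sigma\cdot x|\ge1$, equations (3) and (4) give, for a successful $f$,
$$2\zeta\le\sum_a\sigma_a\langle g_\sigma-f,\chi_a\rangle\le\ell(\varepsilon/2+\rho\gamma+5\varepsilon)\le26\varepsilon\ell.\tag{5}$$

Now let $f$ be the output of the null run. Condition on the coins, the decoys, the samples, and all task labels at sampled points. These determine $f$. The remaining labels $z_j(x)$ are independent, and by Bayes' rule their means are
$$\bar z_j(x)=\tanh\Big(\operatorname{artanh}(\lambda)\sum_lu_{j,l}(x)\Big).$$
It is likely that $|\sum_lu_{j,l}(x)|\le\lambda L+\sqrt{6Lt}$ for all $j,x$. In that case, for large $C_2$,
$$|\bar z_j(x)|\le2\lambda^2L+2\lambda\sqrt{6Lt}\le1/(26\ell).$$
Sampled points contribute at most $2nk/N\le\varepsilon$ to $\langle f-g_\sigma,z_j\rangle$. By Hoeffding's inequality, it is thus likely that $\langle f-g_\sigma,z_j\rangle\le\zeta/(13\ell)+2\varepsilon$ for all $j$. It is also likely that $\langle g_{\sigma'},z_j\rangle\le\varepsilon$ for all $\sigma',j$. With (5), success would imply $\langle f,z_j\rangle\le4\varepsilon$ for every $j$, a contradiction.

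*The oracle hides $h^*$.* For a query $q$, let $I$ be the positions of its $D$ largest entries in absolute value, with ties broken in a fixed way. Let $q'$ be $q$ with these entries set to zero, and let $\nu=\|q'\|_\infty$.

For each $(j,l)$, consider the null run with all names based on $u_{j,l}$ deleted. Given the tasks, its queries are independent of $u_{j,l}$. Hoeffding's inequality shows that, except with probability $mLQ/N\le N^{-1/2}$, every query of every such run satisfies
$$q'\cdot u_{j,l}\ge\lambda\,q'\cdot z_j-\sqrt{2t}\,\|q'\|_2.\tag{6}$$
If the null run never receives a name based on $u_{j,l}$, it coincides with that deleted run. At most $Q/L\le m/2$ tasks have all their decoys returned. So with probability at least $1/2$, task $J$ has a decoy that is never returned. Then (6) gives, for every query of the null run,
$$\rho\,q'\cdot z_J\le\tfrac18M(q')+\tfrac18\sqrt{2t}\,\|q'\|_2.\tag{7}$$

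Fix one such query and use the randomness of $(\sigma^*,E)$. By Hoeffding's inequality, except with probability $1/N$,
$$q'\cdot h^*\le(1-\rho)\,q'\cdot g_{\sigma^*}+\rho\,q'\cdot z_J+\sqrt{2t}\,\|q'\|_2 .$$
Apply (7) and parts (ii) and (iii) of Lemma 5, noting that $\frac98\sqrt2<2$. Except with probability $2/N$,
$$q'\cdot h^*\le\big(\tfrac34+\tfrac18+\tfrac18\big)M(q')+(D_0+46t)\nu=M(q')+D\nu/2.$$

Except with probability another $2/N$, the function $g_{\sigma^*}$ disagrees with $\operatorname{sign}q$ on at least $3D/8$ points of $I$, by Lemma 5(i), and $|E\cap I|\le D/8$, by Hoeffding's inequality. Then $h^*$ disagrees with $\operatorname{sign}q$ on at least $D/4$ points of $I$. Each of them costs at least $2\nu$, so
$$q\cdot h^*\le\sum_{x\in I}|q(x)|+M(q')\le\max_{h\in\mathcal H_0}q\cdot h .$$
For the last inequality, take a maximizer for $q'$ in $\mathcal B$ and change it to $\operatorname{sign}q$ on $I$.

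Ties are broken against $h^*$. A union bound over the $Q$ queries therefore shows that the true run equals the null run with probability at least $1/2-O(N^{-1/2})$. The learner succeeds with probability at most $1/2+O(N^{-1/2})<2/3$. ∎

*Proof of Lemma 5.* (i) Put $Z_x=\xi(x)\,\sigma\cdot x/\sqrt\ell$. By (3), the Gram matrix of the vectors $\xi(x)x/\sqrt\ell$, $x\in I$, has operator norm at most $2$. So $\sigma\mapsto(Z_x)_{x\in I}$ is $\sqrt2$-Lipschitz. The function
$$\varphi(y)=-1+32\big((y+\tfrac1{16})_+-y_+\big)$$
is at least $\operatorname{sign}y$, and differs from it only on $(-\frac1{16},0)$. Each value of $\sigma\cdot x$ has probability at most $1/\sqrt\ell$, so $\mathbb E\varphi(Z_x)\le1/8$.

Both $\sum_x(Z_x+\frac1{16})_+$ and $\sum_x(Z_x)_+$ are convex and $\sqrt{2|I|}$-Lipschitz in $\sigma$. Talagrand's inequality [Tal96] states that a convex $K$-Lipschitz function of uniform signs deviates from its mean by more than $u$ with probability $O(e^{-cu^2/K^2})$, for an absolute $c>0$. Take $u=|I|/512$. Then $\sum_x\varphi(Z_x)\le|I|/4$ except with probability $O(e^{-\Omega(|I|)})$, which is at most $N^{-2}$ for large $C_1$.

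(ii) Suppose the set $V$ of violating $\sigma$ has density above $1/N$, and let $\bar g$ be the average of $g_\sigma$ over $V$. Fewer than $D_0$ points have $|\bar g(x)|>1/2$. Otherwise, applying (i) to $D_0$ of them with $\xi=\operatorname{sign}\bar g$ and averaging over $V$ would give $D_0/2<D_0/4+D_0/N$.

By Hoeffding's inequality, some average $\tilde g$ of $64t$ functions $g_\sigma$ with $\sigma\in V$ is within $1/4$ of $\bar g$ everywhere. So $|\tilde g|\le3/4$ at all but $D_0$ points. Let $r(x)=\mathbb E\operatorname{sign}(\tilde g(x)-\vartheta)$ for $\vartheta$ uniform on $[-3/4,3/4]$. Then $r$ is a convex combination of members of $\mathcal B$. Moreover, $\frac34r=\tilde g$ wherever $|\tilde g|\le3/4$, and the two differ by at most $1/4$ elsewhere. Hence $q\cdot\tilde g\le\frac34M(q)+D_0\|q\|_\infty$. This is impossible for an average of violating functions.

(iii) Assume $q\ne0$ and let $P=512t$. Cut $U$ greedily into at most $P$ intervals on which the restrictions $q_1,q_2,\dots$ of $q$ satisfy $\|q_i\|_2^2\le\|q\|_2^2/P+\|q\|_\infty^2$. By Parseval's identity, some signed Hadamard row has inner product at least $\|q_i\|_2$ with $q_i$. Thus
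$$M(q)\ge\sum_i\|q_i\|_2\ge\|q\|_2^2\big/\max_i\|q_i\|_2 .$$
It follows that either $\|q\|_2\le\sqrt P\,\|q\|_\infty$ or $\|q\|_2\le\sqrt{2/P}\,M(q)$. Multiplying by $2\sqrt t$ proves the claim. ∎

## 3 Oracle-efficient deterministic learner

We begin with an outline. Random rounding fails only at points of large mass. There are few of those, so the learner can search over their labels. The difficulty is that each choice of labels calls for a different trade-off among the $k$ distributions on the rest of the domain. There are exponentially many choices, and we cannot consult the oracle about each one.

We therefore build models of the distributions. For any weighting $w$ of the distributions, the best classifier for a model is a halfspace in the model's $k$ outputs. If neither these halfspaces nor the members of $\mathcal H$ can distinguish the model from the data, then the halfspaces compete with $\mathcal H$ for all $w$ at once. Checking $\mathcal H$ takes only $2k$ ERM calls, and each failed check improves the model.

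Set $\alpha=\varepsilon/20$ and $s=\lceil2\ln(4k)/\alpha^2\rceil$. The algorithm first samples a finite set $T\subseteq\mathcal X$. As in [NR26], we order $\mathcal X$ lexicographically, so that $T$ cuts $\mathcal X\setminus T$ into at most $|T|+1$ intervals, called *cells*.

Given $T$, define a distribution $\mu$ of pairs $(x,Y)\in\mathcal X\times\mathbb R^k$. Draw $j\in[k]$ uniformly and $(x,y)\sim\mathcal D_j$, and set $Y=ky\,\mathbf 1\{x\notin T\}\,e_j$. Then $|Y_i|\le k$ and $\mathbb E|Y_i|\le1$. The *profile* of $f$ is
$$c(f)=\mathbb E_\mu[Yf(x)]\in[-1,1]^k,\qquad\text{so that}\qquad c_i(f)=\mathbb E_{\mathcal D_i}[yf(x)\mathbf 1\{x\notin T\}].$$

Given maps $p_1,p_2,\dots:\mathcal X\to\mathbb R^k$, a *rule* is a classifier $\phi_{t,w}(x)=\operatorname{sign}(w\cdot p_t(x))$, where $w\in\mathbb R^k$ and $\operatorname{sign}0=1$. The class $\mathcal L_t=\{\phi_{t,w}:w\in\mathbb R^k\}$ has VC dimension at most $k$. Let $\mathcal F$ be the class obtained by choosing $s$ rules, using one of them on each cell, and labeling $T$ arbitrarily.

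Our models use a truncated version of the hyperbolic link of [GHS20]. Fix $b\in[\ln(5k),\ln(10k)]$. Let $\psi=\cosh$ on $[-b,b]$, continued linearly with continuous derivative. Then $|\psi'|\le\sinh b$ and $2k\le\sinh b\le5k$. Fix an integer $B=O(\ln(2k))$ with $B\ge2+4b$, and let $R=\lceil2B^2/\alpha^2\rceil$.

> **Algorithm 1.** Input: $\mathcal P,d,\varepsilon,\delta$, an ERM oracle and an objective $\Phi$.
>
> 1. Draw $O(s\ln(ks/\delta))$ samples from each $\mathcal D_i$, and let $T$ be the set of their points.
> 2. Set $\theta_{1,i}\equiv0$ for all $i$. For $t=1,\dots,R$:
>    - (a) Define $p_t$ by $p_{t,i}(x)=\psi'(\theta_{t,i}(x))$.
>    - (b) Draw $O(kB(d+k+\ln(kR/\delta))/\alpha^2)$ fresh samples from $\mu$. Let $\hat\Delta_{t,i}(g)$ be the sample average of $(Y_i-p_{t,i}(x))g(x)$.
>    - (c) For each $i$, find $g_{t,i}\in\pm\mathcal H\cup\pm\mathcal L_t$ maximizing $\hat\Delta_{t,i}$, and let $\hat\gamma_{t,i}$ be the maximum. This takes two ERM calls.
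>    - (d) For each $i$, pick $\eta_{t,i}$ with $(\hat\gamma_{t,i}-2\alpha)_+\le2B\eta_{t,i}\le(\hat\gamma_{t,i}-\alpha)_+$, and set $\theta_{t+1,i}=\theta_{t,i}+\eta_{t,i}g_{t,i}$.
> 3. Draw $\tilde O(k/\varepsilon^4)$ fresh samples from each $\mathcal D_i$. Return $f\in\mathcal F$ minimizing $\Phi$ of the vector of empirical errors.

The returned classifier is evaluated by computing $p_1(x),p_2(x),\dots$ in turn from the stored hypotheses and halfspaces. This needs no oracle calls.

**Analysis.** Let $\Delta_{t,i}(g)=\mathbb E_\mu[(Y_i-p_{t,i}(x))g(x)]$. Call round $t$ *accurate* if $|\hat\Delta_{t,i}(g)-\Delta_{t,i}(g)|\le\alpha$ for all $i$ and all $g\in\pm\mathcal H\cup\pm\mathcal L_t$. Our first lemma says that the rules compete with $\mathcal H$ in every direction. We state it in the generality needed in Section 3.1.

**Lemma 6.** *Let $\mu$ be any distribution with $|Y_i|\le k$ and $\mathbb E|Y_i|\le2$ for all $i$, and run Step 2 with arbitrary estimates $\hat\Delta_{t,i}$. If the rounds before $t$ are accurate, then $\mathbb E|Y_i-p_{t,i}(x)|\le2B$ for all $i$. If all rounds are accurate, then for all $h\in\mathcal H$ and $\|w\|_1\le1$,*
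$$\frac1R\sum_{t=1}^Rw\cdot c(\phi_{t,w})\ge w\cdot c(h)-8\alpha .$$

The second lemma turns this into a deterministic imitation of each hypothesis.

**Lemma 7.** *Suppose every cell has mass at most $1/s$ under every $\mathcal D_i$, and*
$$\sup_{\text{rules }\phi}w\cdot c(\phi)\ge\sup_{h\in\mathcal H}w\cdot c(h)-15\alpha\qquad\text{whenever }\|w\|_1\le1.\tag{8}$$
*Then for every $h\in\mathcal H$ there is $f\in\mathcal F$ with $\|\mathrm{er}(f)-\mathrm{er}(h)\|_\infty\le\varepsilon/2$.*

We also use a standard form of uniform convergence. It follows from the maximal inequality for VC classes with an envelope [vdVW96, Theorems 2.6.7 and 2.14.1] and Bousquet's inequality [Bou02].

**Fact 8.** *Let $(x,a)$ be a random pair with $|a|\le K$ and $\mathbb E|a|\le A$, where $A\ge1$. Let $\mathcal G$ be a class of classifiers of VC dimension at most $v\ge1$, and let $\alpha\le1$. With $O(KA(v+\ln(1/\delta))/\alpha^2)$ samples, with probability $1-\delta$, the sample average of $a\,g(x)$ is within $\alpha$ of its mean for all $g\in\mathcal G$.*

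*Proof of Theorem 2.* Intervals have VC dimension at most $2$, and no cell contains a point of $T$. By the $\varepsilon$-net theorem [BEHW89], with probability $1-\delta/3$ every cell has mass at most $1/s$ under every $\mathcal D_i$.

Suppose the rounds before $t$ are accurate. By Lemma 6, we can apply Fact 8 with $a=Y_i-p_{t,i}(x)$, $K=6k$ and $A=2B$, to both $\mathcal H$ and $\mathcal L_t$. So round $t$ is accurate with conditional probability $1-\delta/(3R)$. With probability $1-\delta/3$ all rounds are accurate, and Lemma 6 gives (8).

By Sauer's lemma, the number of labelings that $\mathcal F$ induces on $n$ points is at most
$$2^{|T|}\,s^{|T|+1}\,\big(R(n+1)^k\big)^s.\tag{9}$$
Since $|T|=\tilde O(ks)$, the class $\mathcal F$ has VC dimension $\tilde O(k/\varepsilon^2)$. With probability $1-\delta/3$, all empirical errors in Step 3 are therefore within $\varepsilon/4$ of the true ones.

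On these events, fix $\Phi$ and $h\in\mathcal H$. Let $f_h$ be given by Lemma 7, let $f$ be the output, and let $\widehat{\mathrm{er}}$ denote empirical errors. Then
$$\Phi(\mathrm{er}(f))\le\Phi(\widehat{\mathrm{er}}(f))+\tfrac\varepsilon4\le\Phi(\widehat{\mathrm{er}}(f_h))+\tfrac\varepsilon4\le\Phi(\mathrm{er}(h))+\varepsilon .$$
The algorithm makes $2kR$ ERM calls, and summing its sample sizes gives $\tilde O(k(d+k)/\varepsilon^4)$. ∎

*Proof of Lemma 6.* Fix $i$ and consider the potential
$$\Psi(\theta)=\mathbb E_\mu[\psi(\theta(x))-Y_i\theta(x)],\qquad\Psi(0)=1.$$
For real $u$ we have $\psi(u)/2\ge k(|u|-b)_+\ge|Y_i|(|u|-b)$. Therefore
$$\Psi(\theta)\ge\tfrac12\mathbb E\psi(\theta(x))-2b.\tag{10}$$
Also $|\psi'|\le\psi$, and $0\le\psi''\le\psi$ almost everywhere. The first inequality gives $\psi(u+r)\le e^{|r|}\psi(u)$. Taylor's formula then yields, for $|r|\le1$,
$$\psi(u+r)-\psi(u)-r\psi'(u)\le(e^{|r|}-1-|r|)\psi(u)\le r^2\psi(u).\tag{11}$$

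Assume inductively that $\Psi(\theta_{t,i})\le1$. By (10), $\mathbb E\psi(\theta_{t,i}(x))\le B$. Hence $\mathbb E|Y_i-p_{t,i}(x)|\le2+B\le2B$, which is the first claim. If round $t$ is accurate and $\eta=\eta_{t,i}>0$, then $2B\eta\le\Delta_{t,i}(g_{t,i})\le2B$. So $\eta\le1$, and (11) gives
$$\Psi(\theta_{t+1,i})\le\Psi(\theta_{t,i})-\eta\,\Delta_{t,i}(g_{t,i})+B\eta^2\le\Psi(\theta_{t,i})-B\eta^2 .$$
This also holds for $\eta=0$, and it continues the induction.

Now suppose all rounds are accurate. By (10), the potential falls by at most $1+2b\le B/2$ in total, so $\sum_t\eta_{t,i}^2\le1/2$. Let $\gamma_{t,i}$ be the supremum of $|\Delta_{t,i}|$ over $\mathcal H\cup\mathcal L_t$. Then $\gamma_{t,i}\le\hat\gamma_{t,i}+\alpha\le2B\eta_{t,i}+3\alpha$. By Cauchy–Schwarz,
$$\frac1R\sum_t\gamma_{t,i}\le\frac{2B}{\sqrt{2R}}+3\alpha\le4\alpha.\tag{12}$$
Finally, for every $t$,
$$\begin{aligned}
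w\cdot c(\phi_{t,w})&\ge\mathbb E|w\cdot p_t(x)|-\sum_i|w_i|\gamma_{t,i}\\
&\ge\mathbb E[(w\cdot p_t(x))h(x)]-\sum_i|w_i|\gamma_{t,i}\\
&\ge w\cdot c(h)-2\sum_i|w_i|\gamma_{t,i}.
\end{aligned}$$
Average over $t$ and apply (12). ∎

*Proof of Lemma 7.* By (8) and the separating hyperplane theorem, $c(h)$ is within $\ell_\infty$-distance $15\alpha$ of the closed convex hull of the profiles of rules. So some finitely supported distribution over rules has mean profile within $16\alpha$ of $c(h)$.

Draw $s$ rules from this distribution. By Hoeffding's inequality, their average profile is more than $\alpha$ from the mean with probability at most $2ke^{-s\alpha^2/2}\le1/2$. Fix $s$ rules whose average profile is within $17\alpha$ of $c(h)$.

Assign one of these rules to each cell, uniformly and independently, and let $f=h$ on $T$. Then $c_i(f)$ is a sum of independent terms, one per cell, each bounded in absolute value by the $\mathcal D_i$-mass of its cell. The squares of these masses sum to at most $1/s$. So $c(f)$ is more than $\alpha$ from its mean with probability at most $2ke^{-s\alpha^2/2}\le1/2$.

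Some $f\in\mathcal F$ therefore has $\|c(f)-c(h)\|_\infty\le18\alpha$ and agrees with $h$ on $T$. For this $f$, we have $|\mathrm{er}_i(f)-\mathrm{er}_i(h)|=|c_i(f)-c_i(h)|/2\le9\alpha\le\varepsilon/2$. ∎

### 3.1 Reducing the number of samples

Algorithm 1 pays for uniform convergence over $\mathcal H$ in every round. To pay only once, we run Step 2 on a fixed pool of points that includes the test point. Symmetry then gives a guarantee in expectation. We make it hold with high probability by using pools of many sizes, following the forward and reverse martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [ACSZ23].

*Proof of Theorem 4.* Perform Step 1 and condition on $T$. Let $m=O(kB(k+\ln(kR/\alpha))/\alpha^2)$, with a large enough constant. For a large constant $C$, choose $N$ such that
$$N\ge\frac{2Rm}\alpha\qquad\text{and}\qquad N\ge\frac{Ck}{\alpha^2}\Big(d+k\ln\frac3\alpha+\ln\frac{kN}\delta\Big).$$
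We can take $N=O(dk/\varepsilon^2)+\tilde O(k^2/\varepsilon^5)$.

Draw a sample $S$ of size $N$ from $\mu$, and let $\hat c$ denote profiles under its empirical distribution. Draw further samples $Z_n=(x_n,Y^n)$ for $n\le2N$. Let $\mu_n$ be the empirical distribution of $Z_1,\dots,Z_n$, and let $c^n$ denote profiles under $\mu_n$.

For $N<n\le2N$, *run $n$* is Step 2 applied to $\mu_n$, with the following estimates.

- On $\pm\mathcal H$, use $\hat\Delta_{t,i}(g)=\hat c_i(g)-\mathbb E_{\mu_n}[p_{t,i}(x)g(x)]$.
- On $\pm\mathcal L_t$, use the sample average over $m$ indices drawn uniformly from $[n]$, afresh in each round.

The two classes are searched separately, and ties are broken deterministically from the sampled pairs. Let $\omega_n$ be the list of all $Rm$ indices. Over the choice of $\omega_n$, the law of the run depends only on $S$ and $\mu_n$. The run reads $Y^n$ only if $n\in\omega_n$.

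We draw each $\omega_n$ once and store it. If $n\notin\omega_n$, define $p^{n,t}(x)$ by performing run $n$ with $x$ in place of $x_n$ and returning $p_t(x)$. If $n\in\omega_n$, let $p^{n,t}\equiv0$. Each $p^{n,t}$ is a deterministic map, determined by $S$, $Z_1,\dots,Z_{n-1}$ and $\omega_n$. Evaluating it takes at most $2kR$ ERM calls.

Perform Step 3 with these $NR$ maps. This replaces $R$ by $NR$ in (9), which affects only logarithmic factors. Evaluating all maps on the sample takes polynomially many calls, and a prediction evaluates at most one map. It remains to prove that (8) holds with probability $1-\delta/3$.

By Fact 8 and a Chernoff bound, the following event $\mathcal E$ has probability at least $1-\delta/6$. For all $N<n\le2N$ and all $i$, we have $\mathbb E_{\mu_n}|Y_i|\le2$, and both $\hat c_i$ and $c^n_i$ are within $\alpha/2$ of $c_i$ on $\mathcal H$.

On $\mathcal E$, the estimates on $\pm\mathcal H$ are always accurate for $\mu_n$. By Lemma 6, Fact 8 and the choice of $m$, all rounds of run $n$ are then accurate with probability at least $1-\alpha/4$ over $\omega_n$.

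Fix $w$ with $\|w\|_1\le1$, and let $v(w)=\sup_{h\in\mathcal H}w\cdot c(h)$. With $\phi_{t,w}$ denoting the rules of run $n$, put
$$A_n=\mathbb E_{\omega_n}\Big[\frac1R\sum_t(w\cdot Y^n)\,\phi_{t,w}(x_n)\Big],\qquad G_n=\frac1R\sum_tw\cdot c\big(\operatorname{sign}(w\cdot p^{n,t})\big).$$
Note that $|A_n|\le|w\cdot Y^n|\le k$ and $|G_n|\le1$.

*Reverse direction.* Let $\mathcal R_n$ be generated by $S,\mu_n,Z_{n+1},\dots,Z_{2N}$. These $\sigma$-fields decrease in $n$, and $A_n$ is $\mathcal R_{n-1}$-measurable. Given $\mathcal R_n$, the pair $Z_n$ has law $\mu_n$. So on $\mathcal E$, Lemma 6 gives
$$\mathbb E[A_n\mid\mathcal R_n]=\mathbb E_{\omega_n}\Big[\frac1R\sum_tw\cdot c^n(\phi_{t,w})\Big]\ge v(w)-10\alpha.$$
Here passing from $c^n$ to $c$ costs $\alpha/2$. Inaccurate runs cost at most $\alpha$, because $|w\cdot c^n|\le2$. On $\mathcal E$ we also have $\mathbb E[A_n^2\mid\mathcal R_n]\le2k$.

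*Forward direction.* Let $\mathcal S_n$ be generated by $S$ and all $Z_j,\omega_j$ with $j\le n$. Given $\mathcal S_{n-1}$ and a list $\omega_n$ that avoids $n$, the bracket in the definition of $A_n$ has mean exactly $G_n$. For any other list, its mean lies in $[-1,1]$. Hence
$$\mathbb E[G_n-A_n\mid\mathcal S_{n-1}]\ge-2Rm/N\ge-\alpha,\qquad\mathbb E[(G_n-A_n)^2\mid\mathcal S_{n-1}]\le4k.$$

We now use Freedman's inequality [Fre75]. For martingale differences bounded by $O(k)$, the probability that their sum is below $-\alpha N$ while their conditional variances sum to $O(kN)$ is $e^{-\Omega(\alpha^2N/k)}$. Apply this in both directions. Outside an event of that probability, on $\mathcal E$,
$$\frac1N\sum_{n=N+1}^{2N}G_n\ge\frac1N\sum_{n=N+1}^{2N}A_n-2\alpha\ge v(w)-13\alpha .$$
In particular, some rule $\phi$ has $w\cdot c(\phi)\ge v(w)-13\alpha$.

Take a union bound over an $\alpha$-net of the $\ell_1$ ball, of size at most $(3/\alpha)^k$. By the choice of $N$, this adds at most $\delta/6$ to the failure probability. Both suprema in (8) are $1$-Lipschitz in $w$ with respect to $\ell_1$, so (8) follows for all $w$. ∎

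## A Model of computation

In Corollary 3, points are bit strings and $\varepsilon$ is rational. An ERM call, or an evaluation of a returned hypothesis, counts as one step. Polynomial means polynomial in $d$, $k$, $1/\varepsilon$, $\ln(1/\delta)$ and the input lengths. The argument covers any $\Phi$ that is rational-valued and computable in polynomial time on rational inputs.

*Proof of Corollary 3.* We first make the arithmetic of Algorithm 1 exact. Let $\eta_0=\ln(1+1/K)$ with $K=\lceil4B/\alpha\rceil$. The interval allowed for $b$ has length $\ln2$. The interval allowed for $\eta_{t,i}$ either contains $0$ or has length $\alpha/(2B)\ge2\eta_0$. So we can choose $b$ and all step sizes to be integer multiples of $\eta_0$, and approximate logarithms suffice to find them. Every value $p_{t,i}(x)$ then equals $\sinh(j\eta_0)$ for an integer $j$ with $|j|\le b/\eta_0$. This is a rational number of polynomial length.

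Apart from ERM, the algorithm optimizes over $\pm\mathcal L_t$ in Step 2(c) and over $\mathcal F$ in Step 3. Once the maps have been evaluated on the sample, both problems have explicit rational inputs. A sign pattern of a rule on the sample is realized by any solution of a system of inequalities of the forms $w\cdot p\ge0$ and $w\cdot p\le-1$. It is therefore realized by a rational $w$ of polynomial length.

Thus candidate solutions have polynomial length, and their values are computable in polynomial time. An NP oracle finds an optimal solution by binary search and self-reduction. If $\mathsf{NP}\subseteq\mathsf{BPP}$, replace that oracle by a randomized algorithm with sufficiently small error probability. The resulting classifier is deterministic and is evaluated in polynomial time.

Conversely, suppose the learner of the corollary exists. Apply it to the class of all labelings of $d$ points, whose ERM oracle takes the sign of each weight. This gives an ordinary polynomial-time learner satisfying (1) for a class with $d$ explicit shattered points. The reduction proving [LMZ24, Theorem 1] turns such a learner into a $\mathsf{BPP}$ algorithm for an NP-hard discrepancy problem. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
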